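\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Near-Tight Weak Regret Bounds for Spectrum Monitoring against Oblivious Malicious Users Who Seldom Move}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A spectrum monitor that pays for every retuning can keep its weak regret at $O(T^{2/3})$ over $T$ timeslots against attacks fixed in advance. The matching lower bound needs malicious users (MUs) who change their attack in almost every timeslot, although moving is costly for them too. We determine how far the rate improves when the set of attacked channels changes at most $B$ times. Consider $l$ radios and $K$ channels, with $2l\le K\le T$ and a known budget $2l\le B\le T$. Suppose that the MUs are oblivious, that a retuning has constant cost, and that all misuses are detected independently with the same probability, which is bounded below by a known constant. We prove that the minimax expected weak regret is
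\[
\sqrt{lKT}+(KBT)^{1/3}
\]
up to factors polylogarithmic in $T$. The lower bound hides the best channel in the timing of the attacks. The algorithm pays for the variance of its estimates by staying on channels that it finds occupied. We also show that obliviousness is necessary: MUs who watch the monitor force regret $\Omega(\sqrt{lBT})$ whenever $B$ is at most a small constant times $T/l$.
\end{abstract}

\section{Introduction}

Dynamic spectrum access lets unlicensed users borrow idle channels, and it also lets malicious users (MUs) misuse them. A monitor with a few radios can inspect only a few channels at once, and it pays each time it retunes a radio. Li, Yang, Lin, Li and Tang~\cite{specwatch} cast this task as an adversarial bandit problem with switching costs. Their SpecWatch algorithms hold each choice of channels for about $T^{1/3}$ timeslots and have weak regret $O(T^{2/3})$. They conclude from the lower bound of Dekel et al.~\cite{ddkp} that this is asymptotically optimal.

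That conclusion treats the two sides differently. The monitor is slow, whereas the adversary of~\cite{ddkp} alters the rewards in every timeslot. Yet MUs operate radios as well. The fixed MUs simulated in~\cite{specwatch} never move. The learning MUs simulated there run a version of SpecWatch, so they move only about $T^{2/3}$ times. We therefore ask what regret is possible when the attack pattern changes at most $B$ times.

The known arguments leave a polynomial gap. Confining the construction of~\cite{ddkp} to $B$ timeslots gives a lower bound of about $B^{2/3}$, while the guarantee of SpecWatch stays at $T^{2/3}$. We show that the truth is the geometric mean of the two, or $\sqrt T$ if that is larger.

Our results hold for a constant retuning cost and a common detection probability bounded away from zero, in the range $2l\le K\le T$ and $2l\le B\le T$. They are as follows.
\begin{enumerate}
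\item Oblivious MUs with $B$ changes force expected weak regret $\Omega(\sqrt{lKT}+(KBT/\ln^2T)^{1/3})$ (Theorem~\ref{thm:lower}). In the main construction the MUs start attacking together at unpredictable times, and one of them tends to start slightly earlier. By the time the monitor notices an attack, the difference has disappeared.
\item We design an algorithm, RunWatch, whose expected weak regret against oblivious MUs is $O((\sqrt{lKT}+(KBT)^{1/3})\ln^3T)$ (Theorem~\ref{thm:upper}). It needs $B$ and a lower bound on the detection probability. The changes may be clustered in time in any way.
\item Adaptive MUs with $B$ changes force regret $\Omega(\sqrt{lBT})$ if $B$ is at most a small constant times $T/l$ (Theorem~\ref{thm:adaptive}).
\end{enumerate}
Table~\ref{tab} shows the resulting rates.

\begin{table}[h]
\centering
\caption{Weak regret for fixed $K$ and $l$, up to logarithmic factors}\label{tab}
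\begin{tabular}{lccc}
\toprule
 & General $B$ & $B=T^{1/2}$ & $B=T^{2/3}$\\
\midrule
Oblivious MUs, guarantee of SpecWatch & $T^{2/3}$ & $T^{2/3}$ & $T^{2/3}$\\
Oblivious MUs, minimax rate & $\sqrt T+(BT)^{1/3}$ & $T^{1/2}$ & $T^{5/9}$\\
Adaptive MUs, lower bound & $\sqrt{BT}$ & $T^{3/4}$ & $T^{5/6}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}

\subsection{Spectrum Monitoring Problem}
Le et al.~\cite{le} studied channel monitoring with switching costs when user activity is stochastic. Xu et al.~\cite{xu} and Li et al.~\cite{specwatch} moved to adversarial activity. We use the model of~\cite{specwatch} and add a limit on how often the MUs move.

\subsection{Multi-armed Bandit Problem}
Arora et al.~\cite{adt} obtained regret $O(T^{2/3})$ with switching costs by batching. Dekel et al.~\cite{ddkp} proved this nearly optimal with a multiscale random walk. Gan~\cite{gan} recently found the exact order $K^{1/3}(T/\log(2+T/K))^{2/3}$ for one radio. We borrow the parent structure of the walk in~\cite{ddkp}, but our walk drives the times of the attacks instead of the reward levels. Dong and Tan~\cite{dong} treat several radios; see the remark after Corollary~\ref{cor}. None of these bounds depends on the number of changes.

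Without switching costs, that number is well understood. For one radio, noiseless rewards and $B\ge K$, path-length bounds give regret about $\sqrt{KB}$~\cite{bllw,zhang}. Competing with the changing best channel costs about $\sqrt{KBT}$~\cite{auer}. We know of no earlier tight bound in terms of $B$ for weak regret with switching costs.

Our algorithm uses mirror descent with a logarithmic barrier, as in~\cite{weiluo,dong}. It also uses the principle that persistent reward differences produce negative regret, which can pay for other terms. Gan's detours~\cite{gan} cancel correlation terms in this way. Qian and Wei~\cite{qian} gain negative regret by staying on an arm found to be good. Related in spirit is the $O(\sqrt T)$ bound of Shi et al.~\cite{shi} for a player who holds two arms and may use either. The new component of our algorithm is the two-channel procedure of Lemma~\ref{lem:pair}, whose cost is governed by the number of changes.

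\section{System Model and Problem Statement}

There are $K$ channels and $T$ timeslots, and the monitor has $l$ radios. A \emph{strategy} is a set of $l$ channels. In timeslot $t$ the monitor chooses a strategy $X_t$. Each retuned radio costs $c>0$, and $S=\sum_{t=2}^T|X_t\setminus X_{t-1}|$ is the number of retunings. The initial tuning costs the same for every algorithm, so we omit it.

\noindent\textbf{Threat Model:} Let $o_{k,t}=1$ if some MU occupies channel $k$ in timeslot $t$, and $o_{k,t}=0$ otherwise. The number of MUs is unrestricted, and an MU may be silent. A \emph{change} is a timeslot $t\ge2$ with $o_t\ne o_{t-1}$. A sequence is \emph{admissible} if it has at most $B$ changes. Except in Section~\ref{sec:adaptive}, the MUs are \emph{oblivious}: they fix an arbitrary admissible sequence in advance. (In~\cite{specwatch} this word refers to stationary attacks; we do not assume stationarity.)

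The reward of channel $k$ is $f_{k,t}=o_{k,t}\xi_{k,t}$, where the $\xi_{k,t}$ are independent Bernoulli variables with mean $p$. Thus a detection is worth one unit, and the detection probability $p$ does not depend on how many MUs share the channel. The monitor observes $f_{k,t}$ only for $k\in X_t$. It knows $K,l,T,B$ and a constant $p_0$ with $0<p_0\le p\le1$, but it need not know $p$.

The \emph{weak regret} of an algorithm $\mathbb A$ is
\[
R_{\mathbb A}=\max_s\sum_{t}\sum_{k\in s}f_{k,t}-\sum_t\sum_{k\in X_t}f_{k,t}+cS .
\]
It is convenient to work with the mean regret against a strategy $s$,
\[
\bar R(s)=\E\Big[p\sum_t\Big(\sum_{k\in s}o_{k,t}-\sum_{k\in X_t}o_{k,t}\Big)+cS\Big].
\]
The total reward of each channel has variance at most $T/4$. By the Cauchy--Schwarz inequality, every fixed sequence therefore satisfies
\begin{equation}\label{eq:pseudo}
\max_s\bar R(s)\le\E R_{\mathbb A}\le\max_s\bar R(s)+\tfrac12\sqrt{lKT}.
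\end{equation}

\noindent\textbf{Problem Statement:} Determine $R^*=\inf_{\mathbb A}\sup_o\E R_{\mathbb A}$, where $o$ ranges over admissible sequences. Throughout, $2l\le K\le T$, $2l\le B\le T$ and $L=1+\log_2T$. Hidden constants depend only on $p_0$ and $c$.

\section{Lower Bound on the Weak Regret}

We use two random adversaries, one for each term of the bound. The symbols that describe an adversary are local to its construction and analysis.

\subsection{Adversary Design}

\textbf{Burst Adversary.} Take $m=\lfloor T/w\rfloor$ disjoint windows of $w=\lfloor\sqrt{KT/l}\rfloor$ consecutive timeslots. A \emph{burst} is a pair consisting of a channel and a window. A \emph{configuration} $\omega$ is a set of at most $l'=\lceil l/2\rceil$ bursts on distinct channels. Draw $\omega$ with probability proportional to $\zeta^{|\omega|}$, where $\zeta=l/(4Km)$. For each burst in $\omega$, occupy its channel during its window. This makes at most $2l$ changes.

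\textbf{Head-Start Adversary.} Assume $B\ge24\sqrt L$. Fix $l-1$ \emph{anchor} channels that are always occupied, and call the other $n=K-l+1$ channels \emph{contested}. Put
\[
m=\Big\lfloor\frac{B}{24\sqrt L}\Big\rfloor,\qquad h=\lfloor T/m\rfloor,\qquad \sigma=\frac{h}{12\sqrt L}\ge1 .
\]
The first $mh$ timeslots form $m$ blocks of length $h$. Afterwards the contested channels are idle.

Let $\varphi(v)=e^{-v/\sigma}/(\sigma(1+e^{-v/\sigma})^2)$ be the logistic density. Its variance is $\pi^2\sigma^2/3$, its hazard rate is at most $1/\sigma$, and
\[
|(\ln\varphi)'|\le1/\sigma,\qquad(\ln\varphi)''\ge-1/(2\sigma^2).
\]
As in~\cite{ddkp}, let $\rho(i)$ be $i$ minus the largest power of two dividing $i$. Set $W_0=h/2$, and let the increments $W_i-W_{\rho(i)}$, $1\le i\le m$, be independent with density $\varphi$.

Let $\psi(v)=\sin^2(\pi\min\{\max\{v,0\},1/2\})$ and $0<\theta\le1/16$. For a contested channel $k$, define the law $P_k$ as follows. Given $W$, each contested channel $j$ is occupied in timeslot $u\in\{1,\dots,h\}$ of block $i$ independently with probability
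\[
\psi\big(u-W_i+\theta\one\{j=k\}\big).
\]
The law $P_0$ omits the term with $\theta$.

In each block, at most one timeslot satisfies $-\theta<u-W_i<1/2$. All contested channels are idle when $u-W_i\le-\theta$, and all are occupied when $u-W_i\ge1/2$. Hence there are at most $3m\le B$ changes.

\subsection{Performance Analysis}

Fix an algorithm and let $R=\sup_o\E R_{\mathbb A}$. By~\eqref{eq:pseudo}, the average of $\bar R(s)$ over any distribution on admissible sequences is at most $R$, even if $s$ depends on the sequence. We first analyze the burst adversary (Lemma~\ref{lem:burst}). We then bound what the monitor learns about the head start (Lemmas~\ref{lem:chain} and~\ref{lem:info}).

\begin{lemma}\label{lem:burst}
$R=\Omega(\sqrt{lKT})$.
\end{lemma}
\begin{proof}
A burst is \emph{missed} if its channel is never monitored during its window. Let $M$ count the missed bursts of $\omega$. Comparing with a strategy that contains all attacked channels gives $R\ge pw\E M+c\E S$.

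Adding a burst to a configuration multiplies its probability by $\zeta$. So for every function $\phi$,
\begin{equation}\label{eq:add}
\E\sum_{e\in\omega}\phi(\omega\setminus\{e\},e)=\zeta\,\E\Big[\one\{|\omega|<l'\}\sum_e\phi(\omega,e)\Big],
\end{equation}
where the last sum runs over the bursts on channels unused by $\omega$. Taking $\phi=1$ gives $\E|\omega|\le l/4$, and hence $\Pr(|\omega|<l')\ge1/2$.

Now let $\phi(\omega,e)$ be the probability of missing $e$ under $\omega$. It equals the probability of missing $e$ under $\omega\cup\{e\}$, because the two runs agree until $e$ is visited. If $|\omega|<l'$, the last sum in~\eqref{eq:add} has at least $m(K-l/2)\ge3mK/4$ terms. At most $lm+S\le mK/2+S$ bursts are visited. Therefore $\E M\ge\zeta(mK/8-\E S)$, so either $\E S\ge mK/16$ or $\E M\ge l/64$. Both $mK$ and $lw$ are at least $\sqrt{lKT}/2$.
\end{proof}

The next lemma is a standard stopping argument. The squared Hellinger distance between two laws is one minus their affinity $\int\sqrt{dP\,dQ}$.

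\begin{lemma}\label{lem:chain}
Let $P$ and $Q$ be laws of a finite random sequence. Let $H_i^2$ be the squared Hellinger distance between their conditional laws for element $i$ given the earlier elements, and let $\Lambda=\sum_iH_i^2$. For every statistic $N\in[0,m]$ and every $\varepsilon\in(0,1)$,
\[
\E_QN\ge\E_PN-m\big(\sqrt{2\varepsilon}+\E_P\Lambda/\varepsilon\big).
\]
\end{lemma}
\begin{proof}
Let $Q'$ use the conditional law of $Q$ at step $i$ if $H_1^2+\dots+H_i^2\le\varepsilon$, and that of $P$ otherwise. For $H^2\le a\le1$ we have $(1-H^2)(1-(a-H^2))\ge1-a$. By backward induction, the affinity of $P$ and $Q'$ is thus at least $1-\varepsilon$. Their total variation distance is then at most $\sqrt{2\varepsilon}$. Since $Q$ and $Q'$ agree on $\{\Lambda\le\varepsilon\}$, we get $\E_QN\ge\E_P[N\one\{\Lambda\le\varepsilon\}]-m\sqrt{2\varepsilon}$. Markov's inequality finishes the proof.
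\end{proof}

To apply the lemma, we change the time variable so that a monitor sitting on one contested channel cannot notice the head start.

Call the monitor's random bits together with $\xi$ the \emph{seed}. The seed and the occupancies of the monitored channels determine all choices of the monitor. Fix the seed and the history before block $i$. Let $C_i(u)$ be the set of contested channels that the monitor chooses in timeslot $u$ of the block if all contested channels have been idle in its earlier timeslots. This set is nonempty. Put $C_i(u)=C_i(1)$ for $u<1$ and $C_i(u)=C_i(h)$ for $u>h$.

Let $\beta_{i,k}$ be the piecewise linear function with nodes
\[
\beta_{i,k}(u+1/4)=\one\{C_i(u)=\{k\}\},\qquad u\in\mathbb Z .
\]
Under $P_k$, define $Z_i$ by $W_i=Z_i+\theta\beta_{i,k}(Z_i)$; the right side is an increasing bijection of $Z_i$. Under $P_0$, let $Z_i=W_i$. Put $Z_0=h/2$ and $\beta_{0,k}=0$.

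The \emph{critical timeslot} $U_i$ is the integer with $Z_i\in(U_i-3/4,U_i+1/4]$. Under $P_k$, the occupancy probability is
\begin{equation}\label{eq:occ}
\psi\big(u-Z_i+\theta(\one\{j=k\}-\beta_{i,k}(Z_i))\big).
\end{equation}
Under each of our laws, it is $0$ for $u<U_i$ and $1$ for $u>U_i$.

The \emph{record} of block $i$ consists of $Z_i$ and, if $1\le U_i\le h$, the occupancies of $C_i(U_i)$ in timeslot $U_i$. The seed and the records determine the monitor's run, in the same way under all laws. Let $H_{i,k}^2$ and $\Lambda_k$ be the quantities of Lemma~\ref{lem:chain} for the seed followed by the records, with $P=P_0$ and $Q=P_k$.

\begin{lemma}\label{lem:info}
$\sum_k\E_0\Lambda_k=O(\theta^2L(R+1)/\sigma)$.
\end{lemma}
\begin{proof}
Condition on the seed and the earlier records. Let
\[
\delta_k(z)=\theta\big(\beta_{i,k}(z)-\beta_{\rho(i),k}(Z_{\rho(i)})\big).
\]
The density of $Z_i$ is $\varphi(z-Z_{\rho(i)})$ under $P_0$. Under $P_k$ it is $\varphi(z-Z_{\rho(i)}+\delta_k(z))(1+\delta_k'(z))$. Use Taylor's theorem for $\ln\varphi$ and the bound $\ln(1+a)\ge a-a^2$ for $|a|\le1/2$. The relative entropy of the first density with respect to the second is at most
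\[
\E_0\big[-\delta_k(\ln\varphi)'-\delta_k'+(\delta_k')^2+\delta_k^2/(4\sigma^2)\big].
\]
The first two terms contribute $-\int(\delta_k\varphi)'=0$.

We combine this with three standard facts. The squared Hellinger distance is at most half the relative entropy. It is subadditive over independent coordinates. For Bernoulli laws with means $\sin^2a$ and $\sin^2b$, where $a,b\in[0,\pi/2]$, it equals $1-\cos(a-b)\le(a-b)^2/2$. Apply the triangle inequality through the law that draws $Z_i$ as $P_0$ does and the occupancies as in~\eqref{eq:occ}. With all functions evaluated at $Z_i$, we obtain
\begin{equation}\label{eq:hell}
H_{i,k}^2\le\E_0\Big[(\delta_k')^2+\pi^2\theta^2\one\{1\le U_i\le h\}\sum_{j\in C_i(U_i)}(\one\{j=k\}-\beta_{i,k})^2+\frac{\delta_k^2}{4\sigma^2}\Big].
\end{equation}

We first bound the first two terms. For $1\le u\le h$, let
\[
\chi_i(u)=\one\{C_i(u)\ne C_i(u-1)\}+|C_i(u)|-1,
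\]
and let $\chi_i(u)=0$ for other $u$. Both terms vanish when $\chi_i(U_i)=0$. Otherwise $|C_i(U_i)|\le2\chi_i(U_i)$. Since $\sum_k\beta_{i,k}\le1$, their sum over $k$ is at most $(2+4\pi^2)\theta^2\chi_i(U_i)$.

The bound on the hazard rate gives, conditionally on the past,
\[
P_0(U_i=u)\le(e^{1/\sigma}-1)P_0(U_i>u)\le\frac2\sigma P_0(U_i>u).
\]
Compare the monitor with the anchors plus one contested channel. Under $P_0$, given $W$ and the past, every timeslot has nonnegative mean regret. If $1\le u\le h$ and $U_i>u$, the monitor really chooses $C_i(u)$, and all contested channels are idle. That timeslot then costs at least $\min\{p,c\}\chi_i(u)$. Hence
\begin{equation}\label{eq:chi}
\sum_i\E_0\chi_i(U_i)\le\frac{2R}{\sigma\min\{p,c\}},\qquad\E_0S\le\frac Rc .
\end{equation}

For the last term of~\eqref{eq:hell}, note that $\sum_k\delta_k(Z_i)^2\le2\theta^2$. The values $\beta_{i,k}(Z_i)$ depend only on sets really chosen in block $i$. So the sum vanishes unless $\rho(i)=0$ or a retuning occurs in blocks $\rho(i),\dots,i$. At most $L$ indices have $\rho(i)=0$. The intervals $[\rho(i),i]$ of a given length are disjoint, so each block lies in at most $L$ of them. Thus $\sum_{i,k}\delta_k(Z_i)^2\le2\theta^2L(S+1)$. Together with~\eqref{eq:chi} and $\sigma\ge1$, this proves the lemma.
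\end{proof}

\begin{theorem}\label{thm:lower}
Let $2l\le K\le T$ and $2l\le B\le T$. Against oblivious MUs with at most $B$ changes,
\[
R^*=\Omega\Big(\sqrt{lKT}+\big(KBT/\ln^2T\big)^{1/3}\Big).
\]
This holds even if the monitor knows $p$.
\end{theorem}
\begin{proof}
If $B\le24L^2\sqrt{KT}$, Lemma~\ref{lem:burst} suffices. Assume otherwise, and use the head-start adversary.

Call block $i$ \emph{marked} if $1\le U_i\le h$ and $U_i-Z_i\in[3/16,5/16]$. Let $N_k$ count the marked blocks with $C_i(U_i)\ne\{k\}$. Under $P_k$, the anchors together with $k$ have the largest mean reward in every timeslot, given $W$. In a marked block, both $U_i-W_i$ and $U_i-W_i+\theta$ lie in $[1/8,3/8]$, where $\psi'\ge2$. Every other strategy therefore loses at least $2p\theta$ in the critical timeslot, and
\begin{equation}\label{eq:marked}
R\ge2p\theta\,\E_kN_k .
\end{equation}

Under $P_0$, the variable $Z_i-h/2$ is a sum of at most $L$ increments. Chebyshev's inequality gives $P_0(|Z_i-h/2|\le h/4)\ge1/2$, so $P_0(1\le U_i\le h)\ge1/2$. The density of $Z_i$ is a mixture of translates of $\varphi$, and it varies by at most a factor $e$ on any unit interval. Hence each block is marked with probability at least $1/(16e)>1/44$. A marked block is counted by at least $n-1\ge n/2$ of the $N_k$, so $\frac1n\sum_k\E_0N_k\ge m/88$.

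Define $\varepsilon$ by $\sqrt{2\varepsilon}=1/400$, and take
\[
\theta=\min\Big\{\frac1{16},\;c_1\sqrt{\frac{n\sigma}{L(R+1)}}\Big\}.
\]
For a small enough constant $c_1$, Lemma~\ref{lem:info} gives $\frac1n\sum_k\E_0\Lambda_k\le\varepsilon/400$. Lemma~\ref{lem:chain} then gives $\frac1n\sum_k\E_kN_k\ge m/160$, and~\eqref{eq:marked} gives $R\ge p\theta m/80$.

Thus either $R=\Omega(B/\sqrt L)$, or
\[
(R+1)^3=\Omega(n\sigma m^2/L)=\Omega(KBT/L^2).
\]
Our assumption on $B$ implies $B/\sqrt L\ge(KBT/L^2)^{1/3}$, and Lemma~\ref{lem:burst} implies $R+1=O(R)$. Both cases give the second term, and Lemma~\ref{lem:burst} gives the first.
\end{proof}

\noindent\textit{Remark.} The improvement over $B^{2/3}$ comes from the factor $1/\sigma\approx B/T$ in~\eqref{eq:chi}. A retuning is informative mainly when it coincides with the start of an attack, and it must be paid for before that start is known.

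\section{Spectrum Monitoring Framework}

RunWatch keeps a vector $x$ of channel probabilities in $\mathcal P=\{x\in(0,1)^K:\sum_kx_k=l\}$. Write
\[
y_k=\min\{x_k,1-x_k\},\qquad Y=\sum_ky_k\le l,\qquad\|g\|_x^2=\sum_ky_k^2g_k^2 .
\]
Roughly, $Y$ is the number of radios whose channel is still undecided. When $Y$ is large, undecided channels can be compared simultaneously, and we use a \emph{parallel batch}. Otherwise one radio has to compare two channels by itself, and we use a \emph{serial batch}.

Let $B'=\max\{B,\sqrt{KT}\}$, and let $\tau$ be the smallest power of two that is at least $\max\{2,\sqrt{lT/K}\}$. For a small constant $c_0>0$, put
\[
w=\Big\lceil\frac{\ln T}{p_0}\Big\rceil,\quad h=\Big\lceil\frac T{B'}\Big\rceil,\quad q=\Big\lceil\Big(\frac{B'^2}{KT}\Big)^{1/3}\Big\rceil,\quad\eta=\frac{c_0}{L^2\max\{\tau,q^2h\}} .
\]
Let $D_\Psi$ be the Bregman divergence of $\Psi(x)=-\sum_k\ln(x_k(1-x_k))$.

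\begin{algorithm}[h]
\caption{RunWatch}
$x^{(1)}\leftarrow(l/K,\dots,l/K)$\;
\For{$j=1,2,\dots$ until timeslot $T$ has been played}{
Compute $Y$ from $x^{(j)}$\;
If $Y>4$, play a parallel batch of $\tau$ timeslots; otherwise play a serial batch of $2whq$ timeslots\;
Receive an estimate $\hat g^{(j)}$ from the batch\;
$x^{(j+1)}\leftarrow\arg\max_{x\in\mathcal P}\{\eta\langle\hat g^{(j)},x\rangle-D_\Psi(x,x^{(j)})\}$\;
}
\end{algorithm}

We complete the last batch with idle timeslots, which adds at most one change. Let $g^{(j)}_k$ be the sum of $p\,o_{k,t}$ over batch $j$. The position of a batch is determined by the past, and hence so is $g^{(j)}$.

\begin{lemma}\label{lem:omd}
Suppose that in every batch $\eta y_k|\hat g_k|\le1/2$ for all $k$, and that the conditional mean of $\hat g-g$ has equal coordinates. Then every strategy $s$, with indicator vector $\one_s$, satisfies
\[
\E\sum_j\langle\one_s-x^{(j)},g^{(j)}\rangle\le l+\frac{2K\ln T}\eta+\eta\,\E\sum_j\|\hat g^{(j)}\|_{x^{(j)}}^2 .
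\]
\end{lemma}
\begin{proof}
Let $x^*=(1-1/T)\one_s+x^{(1)}/T$. Replacing $\one_s$ by $x^*$ loses at most $l$, and $D_\Psi(x^*,x^{(1)})=\Psi(x^*)-\Psi(x^{(1)})\le2K\ln T$. For one update from $x$ to $x'$, optimality gives
\[
\eta\langle\hat g,x^*-x\rangle\le D_\Psi(x^*,x)-D_\Psi(x^*,x')+\big[\eta\langle\hat g,x'-x\rangle-D_\Psi(x',x)\big].
\]
In $D_\Psi(x',x)$, keep for each $k$ only the logarithm of the smaller of $x_k$ and $1-x_k$. With $a_k=\pm\eta y_k\hat g_k$, the bracket is then at most
\[
\sum_k\sup_{z>-1}\big(a_kz-z+\ln(1+z)\big)=\sum_k\big(-a_k-\ln(1-a_k)\big)\le\sum_ka_k^2 .
\]
Sum over the at most $T$ batches and take expectations. A bias common to all coordinates has no effect, because the coordinates of $x^*-x$ sum to zero.
\end{proof}

\section{Spectrum Monitoring Algorithm with Near-Optimal Weak Regret}

\subsection{Algorithm Design}

\textbf{Drawing a Strategy.} To draw a set with marginals $z\in[0,1]^K$ of integer sum, we use systematic sampling~\cite{madow}. Lay half-open intervals of lengths $z_k$ end to end, starting with those of length at most $1/2$. Select the intervals that meet a uniformly shifted copy of $\mathbb Z$. The number of selected channels with $z_k\le1/2$ exceeds its mean by at most one.

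\textbf{Playing a Parallel Batch.} Let $F_k$ be the total of $f_{k,t}$ over the batch. For a channel $v$, define $x^v$ by
\[
x^v_v=1,\qquad x^v_k=x_k-\frac{(1-x_v)y_k}{Y-y_v}\quad(k\ne v).
\]
Let $\bar x=\sum_v(y_v/Y)x^v$. Since $Y>4$, we have $x^v_k\ge x_k/2$ and $|\bar x_k-x_k|\le y_k$. Choose one of three options uniformly.
\begin{enumerate}
\item Draw $v$ with probability $y_v/Y$, and hold a set $A$ with marginals $x^v$. Return $\hat g_k=3\cdot\one\{k\in A\}(F_k-F_v)/x_k^v$.
\item Hold a set with marginals $2x-\bar x$. Return $\hat g=0$.
\item Hold a set $A$ with marginals $x$, with one exception. Choose a length uniformly from $\{2,4,8,\dots,\tau\}$, and then a dyadic interval $I$ of that length uniformly. Let $m_k$ be the average of $f_{k,t}$ over the first half of $I$, and let $z_k=\one\{k\in A\}y_km_k/x_k$. During the second half of $I$, hold a fresh set with marginals
\[
x+\tfrac14\Big(z-\frac{\sum_kz_k}{Y}\,y\Big).
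\]
Return $\hat g=0$.
\end{enumerate}
The last marginals are valid because $z_k\le2(1-x_k)$ and $\sum_kz_k\le2Y+1\le3Y$. Predicting one half of a random dyadic interval from the other is a device used by Drucker~\cite{drucker}.

\textbf{Comparing Two Channels with One Radio.} Call the channels $1$ and $2$. A \emph{frame} consists of $2w$ timeslots, and a \emph{cell} consists of $h$ frames. In this procedure, $t\in\{1,\dots,h\}$ indexes the frames of one cell.

Let $a_1(t)=1$ if channel $1$ has a nonzero reward in the first half of frame $t$. Let $a_2(t)=1$ if channel $2$ has one in the second half. Otherwise these bits are $0$. Holding channel $k$ for the frame reveals $a_k(t)$. A \emph{probe} spends the first half on channel $1$ and the second half on channel $2$, and it reveals both bits.

A \emph{run} of channel $k$ is a maximal interval of frames in the cell with $a_k=1$. The \emph{age} $\alpha_k(t)$ is the number of consecutive frames of the cell just before $t$ with $a_k=1$. Let $\nu_k(t)$ be one plus the number of runs that start before $t$. Writing $\bar k$ for the other channel, put
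\[
\mathcal E_k=\{t:a_k(t)=1,\ a_{\bar k}(t)=0\}.
\]

The procedure receives a number $\hat\lambda\in[0,2w]$. It is a guess for $\lambda=2wp$, the mean reward of a fully occupied frame. The procedure picks a \emph{home} channel $k\in\{1,2\}$ and one of three tasks, uniformly and independently.
\begin{itemize}
\item \emph{Count.} Hold $k$ throughout. Let $V$ be the number of detections minus $\hat\lambda\sum_ta_k(t)$.
\item \emph{Probe.} Hold $k$ except for the following probes. Draw one frame uniformly, and probe it with weight $h$ if its age is $0$. Independently for each run and each integer $d\ge0$, draw an age uniformly from $\{2^d,\dots,2^{d+1}-1\}$. If that run produces a frame of this age, probe it with weight $2^d$. Let $V$ be $\hat\lambda$ times the total weight of the probed frames in $\mathcal E_k$.
\item \emph{Exploit.} Draw a frame $t_0$ uniformly. The \emph{target} is $k$ before $t_0$. In each frame $t\ge t_0$, with probability $\min\{1,\nu_k(t_0)/(t-t_0+1)\}$, redraw the target uniformly from $\{1,2\}$. If the radio held $k$ in frame $t-1$ and $a_k(t-1)=1$, it holds $k$ again in frame $t$. Otherwise it holds the target. Let $V=0$.
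\end{itemize}
The output is $\hat D=6V$ if $k=1$, and $\hat D=-6V$ if $k=2$.

The third task collects no information. Its purpose is to earn enough extra reward to pay for the second moment of the second task. Its redrawing rate grows with the number of runs already seen, which handles clustered changes.

\textbf{Playing a Serial Batch.} The batch consists of $q$ cells. Select each ordered pair $(u,v)$ of distinct channels with probability $\pi_{uv}=y_uy_v/(18Y)$, and no pair with the remaining probability. Lemma~\ref{lem:box} supplies the vectors $z^{uv}$ and $z^0$ used below.

If no pair is selected, hold a set with marginals $z^0$ and return $\hat g=0$. Otherwise, $l-1$ radios hold a set of channels other than $u,v$ with marginals given by $z^{uv}$. The last radio compares $u$ (as channel $1$) with $v$ in one uniformly chosen cell. Outside that cell it holds $u$ or $v$, according to one fair coin. Return $\hat g_u=18q\hat D/y_u$, with all other coordinates zero.

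\textbf{Updating the Guess $\hat\lambda$.} In a Count task, $V^2$ is an observed quadratic function of $\hat\lambda\in[0,2w]$. Since $|V|\le2wh$, this function is $\gamma$-exp-concave with $\gamma=1/(8w^2h^2)$. We choose $\hat\lambda$ by running exponentially weighted online optimization on these functions. Hazan et al.~\cite{hak} prove that, on any $J$ $\gamma$-exp-concave functions on an interval, its total loss exceeds that of every fixed point by at most $(1+\ln(J+1))/\gamma$.

\subsection{Performance Analysis}

We analyze a parallel batch (Lemma~\ref{lem:par}), the comparison procedure (Lemma~\ref{lem:pair}) and the sampling in a serial batch (Lemma~\ref{lem:box}). Expectations in these lemmas are conditional on the history before the batch.

\begin{lemma}\label{lem:par}
If $c_0$ is small enough, a parallel batch satisfies the hypotheses of Lemma~\ref{lem:omd}, and its expected reward is at least $\langle x,g\rangle+\eta\E\|\hat g\|_x^2-l$.
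\end{lemma}
\begin{proof}
Condition on all rewards in the batch. Define the positive semidefinite form
\[
Q(a,b)=\sum_ky_ka_kb_k-\langle y,a\rangle\langle y,b\rangle/Y .
\]
We have $\E\hat g_k=F_k-\langle y,F\rangle/Y$ and $y_k|\hat g_k|\le6\tau$. Also,
\[
\E\|\hat g\|_x^2\le6\sum_{k,v}\frac{y_ky_v}Y(F_k-F_v)^2=12\,Q(F,F).
\]

Without the exception in the third option, the average marginals would be $x$. Let $F_I^-$ and $F_I^+$ be the reward vectors of the two halves of $I$. Given that option and $I$, the exception adds $Q(F_I^-,F_I^+)/(2|I|)$ in expectation. That option and $I$ are chosen with probability $|I|/(3\tau\log_2\tau)$. Any two distinct timeslots lie in opposite halves of exactly one $I$. The total addition is therefore
\[
\frac{\sum_IQ(F_I^-,F_I^+)}{6\tau\log_2\tau}=\frac{Q(F,F)-\sum_tQ(f_t,f_t)}{12\tau\log_2\tau}\ge\frac{Q(F,F)}{12\tau L}-l,
\]
where we used $Q(f_t,f_t)\le Y\le l$. It suffices to have $\eta\le1/(144\tau L)$.
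\end{proof}

\begin{lemma}\label{lem:pair}
Consider a cell with $n$ changes, in which the two channels have total mean rewards $\mu_1$ and $\mu_2$. Define $\tilde D$ like $\hat D$, but with $\lambda$ in place of $\hat\lambda$ in the Count task. For every $\hat\lambda\in[0,2w]$, there is a number $\Gamma\ge0$ such that:
\begin{enumerate}
\item $\E\hat D=\mu_1-\mu_2$ and $|\hat D|\le36wh$;
\item the expected number of retunings is $O(L(1+n))$;
\item the expected reward is at least $(\mu_1+\mu_2)/2+\Gamma-O(L^2(1+n))$;
\item $\E\tilde D^2=O(L^2h(\Gamma+1+n))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mu_k(t)\in[0,\lambda]$ be the mean reward of channel $k$ in frame $t$. Call the frame \emph{bad} if $\mu_k(t)\ne\lambda a_k(t)$ for some $k$. A frame without a change is bad with probability at most $2(1-p)^w\le2/T$. Let $N$ be one plus the number of bad frames plus the number of times that $(a_1,a_2)$ changes value. If this pair differs on two adjacent frames that are not bad, then the occupancy changes between them. Since $h\le T$, it follows that $\E N=O(1+n)$. Each channel has at most $N$ runs.

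\emph{Estimation.} Given $a$, the Probe task probes each frame with probability equal to the reciprocal of its weight. So it has $\E[V\mid a]=\hat\lambda|\mathcal E_k|$. The Count task has $\E V=\mu_k-\hat\lambda\E\sum_ta_k(t)$. Since $|\mathcal E_1|-|\mathcal E_2|=\sum_t(a_1(t)-a_2(t))$, we get $\E\hat D=\mu_1-\mu_2$. The weights used for a run sum to at most twice its length, so the total weight is at most $3h$. This proves the first claim.

In the Count task with $\hat\lambda=\lambda$, the variable $V$ is the sum of centered noise with variance at most $2wh$ and a term of absolute value at most $\lambda\min\{h,N\}$. Hence $\E V^2=O(L^2h(1+n))$. In the Probe task, the draws are independent, and at most $N$ frames of $\mathcal E_k$ have age $0$. Hence
\begin{equation}\label{eq:probe}
\E[V^2\mid a]\le4w^2\Big(|\mathcal E_k|^2+\sum_{t\in\mathcal E_k}\alpha_k(t)+hN\Big).
\end{equation}
There are at most $1+LN$ probes. Each needs $O(1)$ retunings and loses at most $w$ in reward relative to holding the home channel.

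\emph{Exploitation.} Condition on $a$. In the Exploit task, the radio returns home only when the target changes. The expected number of redraws is at most $(N+1)(1+\ln h)$, which completes the second claim.

Averaged over the home channel, the target of each frame is uniform on $\{1,2\}$. The expected sum of the bits of the targets is therefore $\frac12\sum_t(a_1(t)+a_2(t))$. The bit of the held channel is smaller than that of the target only just after a run of the home channel. This happens at most $N$ times.

Now let the home channel be $k$. Take $t\in\mathcal E_k$ with $\alpha=\alpha_k(t)\ge1$, and fix $t_0\le t$. Suppose that the target is $k$ in frame $t-\alpha$ and $\bar k$ in frame $t$. Then the radio holds $k$ from frame $t-\alpha$ through frame $t$, where its bit exceeds that of the target. If $t_0>t-\alpha$, this event has probability $1/2$. Otherwise, its probability is a quarter of the probability of a redraw in $(t-\alpha,t]$. Since $1-(1-b)^\alpha\ge\frac12\min\{1,\alpha b\}$ for $b\in[0,1]$, the probability is in both cases at least
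\[
\tfrac18\min\Big\{1,\frac{\alpha\,\nu_k(t_0)}{t-t_0+1}\Big\}.
\]
Define
\[
\Phi_k=\sum_{t\in\mathcal E_k}\sum_{t_0=1}^t\min\Big\{1,\frac{\alpha_k(t)\nu_k(t_0)}{t-t_0+1}\Big\}.
\]
The bits of the held channels exceed those of the targets by at least $(\Phi_1+\Phi_2)/(16h)-N$ in total expectation.

The held channel is chosen before its frame begins. So the expected reward is the expected sum of $\mu_{k'}(t)$ over the held channels $k'$, and $\mu_{k'}(t)=\lambda a_{k'}(t)$ outside the bad frames. Averaging over the three tasks proves the third claim with
\[
\Gamma=\frac{\lambda\,\E[\Phi_1+\Phi_2]}{48h}.
\]

\emph{Paying for the second moment.} It remains to bound the right side of~\eqref{eq:probe} in terms of $\Phi_k$. The terms with $t_0>t-\alpha_k(t)$ show that $\sum_{t\in\mathcal E_k}\alpha_k(t)\le\Phi_k$.

To bound $|\mathcal E_k|^2$, split the cell into at most $L$ intervals $I_d=\{t:2^d\le\nu_k(t)<2^{d+1}\}$. Let $b_d$ be the first frame of $I_d$. Let $m_d$ count the frames of $\mathcal E_k\cap I_d$ with positive age. These frames belong to fewer than $2^{d+1}$ runs, so at most $m_d/4$ of them have age at most $m_d/2^{d+3}$. Also, at most $m_d/4$ of them satisfy $t-b_d+1\le m_d/4$. For each of the remaining $m_d/2$ or more frames, the terms with $b_d\le t_0\le t$ sum to at least
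\[
\min\{t-b_d+1,\;2^d\alpha_k(t)\}\ge m_d/8 .
\]
Thus $\Phi_k\ge\sum_dm_d^2/16$. At most $\min\{h,N\}$ frames of $\mathcal E_k$ have age $0$. By the Cauchy--Schwarz inequality,
\[
|\mathcal E_k|^2\le32L\Phi_k+2hN .
\]
Substitute these bounds into~\eqref{eq:probe}. Since $w=O(L)$ and $\lambda\ge2wp_0$, the fourth claim follows.
\end{proof}

\begin{lemma}\label{lem:box}
Let $Y\le4$ and $\pi_*=\sum_{u\ne v}\pi_{uv}$. There are vectors $z^{uv},z^0\in[0,1]^K$, each with coordinate sum $l$, such that $z_u^{uv}=z_v^{uv}=1/2$ and
\[
\sum_{u\ne v}\pi_{uv}z^{uv}+(1-\pi_*)z^0=x .
\]
\end{lemma}
\begin{proof}
Let $M=\max\{2,2/Y\}$. For $k\ne u,v$, we choose $z^{uv}_k$ in $[0,1]\cap[x_k-My_k,x_k+My_k]$ so that these coordinates sum to $l-1$. To see that this is possible, we show that the upper endpoints sum to at least $l-1$. The same statement for $\one-x$ and $K-l$ shows that the lower endpoints sum to at most $l-1$.

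Split the channels other than $u,v$ into $\mathcal H=\{k:x_k>1/2\}$ and the rest, $\mathcal O$. On $\mathcal H$ the upper endpoint is $1$. It therefore suffices to show that $\sum_{k\in\mathcal O}\min\{1,Mx_k\}\ge d$ whenever $d=l-1-|\mathcal H|\ge1$. Put $a=\sum_{k\in\mathcal O}x_k$. Then
\[
a=(d-1)+(1-x_u)+(1-x_v)+\sum_{k\in\mathcal H}y_k ,
\]
so $a\ge d-1$ and $a\ge Y-a$. The sum in question is at least $\max\{2a,\min\{1,Ma\}\}\ge\max\{2(d-1),1\}\ge d$.

Next, $\pi_*\le Y/18\le1/2$, and for each $k$,
\[
\sum_{u\ne v}\pi_{uv}|z_k^{uv}-x_k|\le\frac{y_k}{18}+\frac{YMy_k}{18}\le\frac{y_k}2 .
\]
Hence $z^0=x-\sum_{u\ne v}\pi_{uv}(z^{uv}-x)/(1-\pi_*)$ lies in $[0,1]^K$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $2l\le K\le T$ and $2l\le B\le T$. For every $p\in[p_0,1]$ and all oblivious MUs with at most $B$ changes, the expected weak regret of RunWatch is
\[
O\Big(\big(\sqrt{lKT}+(KBT)^{1/3}\big)\ln^3T\Big).
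\]
\end{theorem}
\begin{proof}
Consider a serial batch with $n$ changes. By Lemma~\ref{lem:pair},
\[
\E\hat g_u=\sum_{v\ne u}\frac{y_v}Y(g_u-g_v)=g_u-\frac{\langle y,g\rangle}Y,\qquad y_u|\hat g_u|=O(Lqh).
\]
So the hypotheses of Lemma~\ref{lem:omd} hold for small $c_0$. Moreover $\|\hat g\|_x^2=(18q)^2\hat D^2$, where we set $\hat D=\tilde D=0$ if no pair is selected.

Define the \emph{resting strategy} as the set held by the radios when the last radio follows its fair coin, or simply the held set if no pair is selected. By Lemma~\ref{lem:box}, its marginals are $x$. Average Lemma~\ref{lem:pair} over the pair and the cell. Since $\eta\le c_0/(L^2q^2h)$, the gain $\Gamma$ covers the corresponding part of $\eta(18q)^2\E\tilde D^2$. The expected reward of the batch is thus at least
\begin{equation}\label{eq:serial}
\langle x,g\rangle+\eta(18q)^2\E\tilde D^2-O\big(L^2(1+n/q)\big).
\end{equation}
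The guarantee for the update of $\hat\lambda$ gives $\sum\hat D^2\le\sum\tilde D^2+O(L^3h^2)$ on every sample path, where the sums run over all serial batches. Replacing $\tilde D$ by $\hat D$ in~\eqref{eq:serial} therefore costs $O(Lh)$ in total.

We next count retunings. A parallel batch and its two boundaries need at most $4l$. A serial batch needs $O(L(1+n/q))$ in its interior, in expectation. For a boundary between two serial batches, we use three observations.
\begin{itemize}
\item Every strategy in a serial batch differs from its resting strategy $A$ in at most one radio.
\item $\E\|\one_A-x\|_1=2\sum_kx_k(1-x_k)\le2Y\le8$.
\item The estimate has at most one nonzero coordinate. By the optimality conditions, the update moves all other coordinates in the same direction, so it moves $x$ by at most $2$ in $\ell_1$.
\end{itemize}
By the triangle inequality, these boundaries add $O(1)$ expected retunings per serial batch.

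There are at most $T/\tau+1$ parallel batches and $B'/q+1$ serial batches. Together they contain at most $B+1$ changes. Combining Lemmas~\ref{lem:omd} and~\ref{lem:par} with~\eqref{eq:serial}, the second-moment terms cancel, and
\[
\bar R(s)=O\Big(L^3K\max\{\tau,q^2h\}+\frac{lT}\tau+l+L^2\Big(\frac{B'}q+1\Big)\Big).
\]
Both $K\tau$ and $lT/\tau$ are $O(\sqrt{lKT})$. Both $Kq^2h$ and $B'/q$ are $O((KB'T)^{1/3})$, and $(KB'T)^{1/3}\le(KBT)^{1/3}+\sqrt{KT}$. Inequality~\eqref{eq:pseudo} finishes the proof.
\end{proof}

\begin{corollary}\label{cor}
For oblivious MUs, $2l\le K\le T$ and $2l\le B\le T$, the minimax expected weak regret is $\sqrt{lKT}+(KBT)^{1/3}$ up to factors polylogarithmic in $T$. The first term dominates exactly when $B\le l^{3/2}\sqrt{KT}$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:lower} and~\ref{thm:upper}.
\end{proof}

\noindent\textit{Remark.} Theorem~2 of~\cite{dong} states the lower bound $\Omega((Kl)^{1/3}T^{2/3}/\log T)$ for unrestricted losses in $[0,1]$ and unit switching cost. A player can round such losses independently to $\{0,1\}$ and apply our Theorem~\ref{thm:upper} with $B=T$ and $p=1$. Taking $K=3l$ and $T=l^6$ shows that the factor $l^{1/3}$ cannot hold in general. Our proofs do not use that bound.

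\section{Lower Bound against Adaptive Malicious Users}\label{sec:adaptive}

We now let the MUs choose $o_t$ after seeing $X_1,\dots,X_{t-1}$, still with at most $B$ changes. Weak regret is computed on the resulting sequence. Unrestricted adaptive adversaries are known to defeat players who rarely switch~\cite{at}. The following theorem quantifies this under a limit on changes.

\begin{theorem}\label{thm:adaptive}
There is a constant $c_2>0$ with the following property. If $2l\le K$ and $2\le B\le c_2T/l$, then adaptive MUs with at most $B$ changes force expected weak regret $\Omega(\sqrt{lBT})$ on every algorithm.
\end{theorem}
\begin{proof}
Let $b=\lfloor B/2\rfloor$ and $d=\lfloor\sqrt{(T-1)/(lb)}\rfloor$. Starting at timeslot $2$, form $b$ groups, each consisting of $ld$ windows of $d$ timeslots. In each group the MUs pick one window uniformly. When it starts, they occupy all channels that were unmonitored in the preceding timeslot. They fall silent after the first timeslot with a retuning, or when the window ends. This makes at most $2b$ changes.

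Fix the monitor's random bits and the history before a group. Let $a$ be the number of its windows in which the monitor would retune if the group had no attack. The monitor observes no detection in the group before its first retuning in the attacked window. Its expected reward in the group is at most $pl$.

With probability $1-a/(ld)$, the attack lasts for a whole window. A uniformly random fixed strategy then earns at least $pld/2$ on average. If instead the attacked window is the $i$th of the $a$ windows, at least $i$ retunings occur. The group therefore contributes at least
\[
\frac{pld}2\Big(1-\frac a{ld}\Big)+\frac{ca^2}{2ld}-pl\ \ge\ ld\min\Big\{\frac p4,\frac c8\Big\}-pl
\]
to the expected regret against the random strategy. If $c_2$ is small, then $d$ is large, and the sum over the groups is $\Omega(bld)=\Omega(\sqrt{lBT})$.
\end{proof}

\noindent\textit{Remark.} The $O(T^{2/3})$ guarantees in~\cite{specwatch} are stated for adaptive MUs as well. Theorem~\ref{thm:adaptive} shows that they cannot hold in that generality: for fixed $K$ and $l$, already $T^{2/3}$ changes force regret $\Omega(T^{5/6})$.

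\section{Conclusion}

We determined how far the $T^{2/3}$ rate of spectrum monitoring can be improved when oblivious MUs change their attack at most $B$ times. For constant retuning cost, a common detection probability bounded away from zero, $2l\le K\le T$ and $2l\le B\le T$, the minimax expected weak regret is $\sqrt{lKT}+(KBT)^{1/3}$ up to logarithmic factors. Adaptive MUs with the same budget can force polynomially more. Three questions remain open: the exact logarithmic factors, adaptation to an unknown $B$, and detection probabilities that depend on the number of MUs on a channel.

\end{document}
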